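\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage{hyperref}

\newtheorem{Lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\Alg}{\mathcal{A}}

\begin{document}

\title{Beating $1+\sqrt2$ for Online Freeze-tag\\ in Uniformly Convex Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the \emph{online freeze-tag problem}, frozen robots appear over time in a metric space, and a single active robot must get all of them woken, with help from each robot already awake. Brunner and Wellman gave a $(1+\sqrt2)$-competitive algorithm, and a family of graphs showing that no deterministic algorithm does better in general. We ask whether the familiar geometric spaces are as hard as those graphs. In this paper, we give a deterministic $(1+\sqrt2-\eps)$-competitive algorithm for every uniformly convex normed space, where $\eps>0$ depends only on the modulus of convexity. In particular one (very small) $\eps$ works for Euclidean spaces of all dimensions, where we also prove a deterministic lower bound of $2.36$ from dimension two on. In contrast, the best deterministic ratio is exactly $1+\sqrt2$ in the hyperbolic plane and in every Banach space which is not superreflexive. So a Banach space is superreflexive if and only if a deterministic algorithm beats $1+\sqrt2$ under some equivalent norm.
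\end{abstract}

\section{Introduction}

The freeze-tag problem (FTP) concerns a swarm of robots in a metric space, one active and the rest frozen. Active robots move at unit speed, and a frozen robot becomes active as soon as an active one reaches it. We want the last robot to wake as early as possible. The problem was introduced and shown to be NP-hard in~\cite{arkin}. Much of the later work is geometric. There are approximation schemes in normed spaces of fixed dimension~\cite{arkin}, and bounds on the time needed to wake a unit ball in the $\ell_1$ and Euclidean planes~\cite{bcgh,alipour}. A recent overview appears in~\cite{return}.

We study the online, or \emph{time-dependent}, version, where each frozen robot has a release time and is unknown until then. Hammar, Nilsson, and Persson~\cite{hammar} introduced it and proved a lower bound of $7/3$ on the competitive ratio. Brunner and Wellman~\cite{bw} then showed that the best deterministic ratio over all metric spaces is $1+\sqrt2$. Their algorithm sends the robots home after each release, waits until $\sqrt2$ times the current optimum, and copies an optimal schedule. A similar strategy gives the same ratio for the open online traveling salesman problem~\cite{lipmann,bonifaci}.

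The matching lower bound in~\cite{bw} uses graphs built for the purpose. This leaves open whether $1+\sqrt2$ is the right answer in the spaces where freeze-tag is usually played. As far as we know, the question has not been considered, and no better deterministic ratio was known even for the Euclidean plane. We will show that $1+\sqrt2$ can be beaten in every Euclidean space, by an amount independent of the dimension, and that it cannot be beaten in the hyperbolic plane. For Banach spaces up to renorming, the dividing line is exactly superreflexivity. That property has several metric characterizations, beginning with Bourgain's theorem on embeddings of trees~\cite{bourgain}; see~\cite{ostrovskii} for a survey. Our lower bound also comes from embedding trees. Most of our work goes into the algorithm.

\section{Setup and Results}

All of our metric spaces $M$ are geodesic (strongly connected, in the language of~\cite{bw}) and have an origin $p_0$, which in a normed space is $0$. An instance $\sigma$ is a finite list of robots $r_i=(p_i,t_i)$, where $r_0=(p_0,0)$ is active. Any other robot is revealed at its release time $t_i$, and wakes at the first time from then on when an active robot is at $p_i$. We write $p_r$ for the starting position, or \emph{home}, of a robot $r$. Homes may coincide.

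Let $OPT(\sigma)$ be the earliest time by which a schedule that knows $\sigma$ in advance can wake every robot, and let $\Alg(\sigma)$ be the time taken by an online algorithm $\Alg$. The algorithm is \emph{$R$-competitive} if $\Alg(\sigma)\le R\cdot OPT(\sigma)$ for all $\sigma$. As in~\cite{bw}, algorithms are deterministic and their computation time is not restricted. We write $R(M)$ for the infimum of the ratios achievable on $M$. By~\cite[Theorem 2]{bw}, we always have $R(M)\le1+\sqrt2$.

\begin{definition}
The \emph{modulus of convexity} of a real normed space is
\[\Delta(\zeta)=\inf\{1-\nm{a+b}/2:\ \nm a=\nm b=1,\ \nm{a-b}\ge\zeta\}.\]
The space is \emph{uniformly convex} if $\Delta(\zeta)>0$ for all $0<\zeta\le2$. A Banach space is \emph{superreflexive} if every Banach space finitely representable in it is reflexive.
\end{definition}

Every Euclidean space has $\Delta(\zeta)\ge\zeta^2/8$. The spaces $\ell_p$ with $1<p<\infty$ are uniformly convex~\cite{clarkson}, while $\ell_1$ and $\ell_\infty$ are not even reflexive. We use superreflexivity only through two classical facts.
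\begin{itemize}
\item[(F1)] A Banach space is superreflexive if and only if it has an equivalent uniformly convex norm~\cite{james72,enflo}.
\item[(F2)] If a Banach space is not superreflexive, then for all $n$ and $\xi>0$ its unit ball contains $z_1,\ldots,z_n$ with $\nm{\sum_{h\le k}z_h-\sum_{h>k}z_h}\ge n-\xi$ for every $1\le k\le n$. (This is the failure of $J$-convexity~\cite{james64,ss}; see~\cite{wenzel}.)
\end{itemize}

\begin{theorem}\label{main}
The following hold for deterministic online freeze-tag.
\begin{enumerate}
\item[(a)] If $X$ is a uniformly convex normed space, then $R(X)\le1+\sqrt2-\eps$, where $\eps>0$ depends only on a positive lower bound for the function $\Delta$. In particular, a single $\eps$ works for all Euclidean and Hilbert spaces.
\item[(b)] If $X$ is a Euclidean or Hilbert space of dimension at least two, then $R(X)\ge2.36$.
\item[(c)] If $M$ is the hyperbolic plane, or a Banach space which is not superreflexive, then $R(M)=1+\sqrt2$.
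\end{enumerate}
\end{theorem}

Combining (a) and (c) with (F1) gives the following.

\begin{Corollary}
A Banach space is superreflexive if and only if it has an equivalent norm with $R<1+\sqrt2$. Also, $R(\ell_p)=1+\sqrt2$ if and only if $p=1$ or $p=\infty$.
\end{Corollary}

In Section~\ref{alg} we describe the algorithm and the invariant it maintains, and in Section~\ref{build} we show that the invariant can always be restored. Section~\ref{euclid} gives the Euclidean lower bound, which is also a small example of the argument used in Section~\ref{tight} to finish the proof of Theorem~\ref{main}.

\section{$(1+\sqrt2-\eps)$-Competitive Algorithm}\label{alg}

The key idea is to give robots \emph{guards}. If we shorten the wait in the algorithm of~\cite{bw} slightly, it fails in only one situation: a robot is near the end of a long straight trip when it is given a job in the opposite direction. In a uniformly convex space, all such jobs begin close to a single ray. A guard standing somewhere else can then either trade jobs with the stranded robot, or cover for it along the ray by starting a little early. The difficulty is that an early start leaves the guard more badly stranded the next time. We will use the robots woken in the previous round to keep this loss from compounding.

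Fix a uniformly convex space, and write $\hat a=a/\nm a$. All we need from the geometry is the following standard fact.

\begin{Lemma}\label{straight}
For every $\zeta>0$ there is $\kappa>0$ such that if $\nm a\ge1/10$, $\nm b\le1$, and $\nm{a+b}\ge\nm a+\nm b-\kappa$, then $b$ is within $\zeta$ of $\nm b\,\hat a$.
\end{Lemma}
\begin{proof}
We may assume $\zeta\le1/5$, and also $\nm b>\zeta/2$, since otherwise the claim is trivial. Splitting off a piece of length $\zeta/2$ from each vector gives
$\nm{a+b}\le\frac\zeta2\nm{\hat a+\hat b}+\nm a+\nm b-\zeta$. Hence $\nm{\hat a+\hat b}\ge2-2\kappa/\zeta$. If $\kappa<\zeta\Delta(\zeta)$, this forces $\nm{\hat a-\hat b}<\zeta$.
\end{proof}

We choose positive constants
\[1\gg\eta_2\gg\eta_1\gg\lambda\gg\gamma\gg\eta_0\gg\eps\]
from left to right, each small enough in terms of the previous one and the lower bound for $\Delta$. Put $\theta=\sqrt2-\eps$ and $c=1+\theta$. Then $\theta\ge1.41$ and $1-3\eps\le(\theta-1)c\le1$.

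Let $L$ denote the optimum for the robots released so far. Note that $L$ is at least the latest release time. A \emph{plan of length $L$} prescribes the motion of these robots during the interval $[1.2L,cL]$, and says when and by whom each frozen one is woken. A robot woken by accident stays at home and is treated as frozen. We write $f_r$ for the planned position of $r$ at time $cL$. The next definitions are stated for $L=1$, and apply to other plans after dividing all times and distances by $L$.

A robot has \emph{lead $e$} if, whenever it is active during the plan, its position satisfies
\begin{equation}\label{lead}
\nm{x(t)}\le\min\{1,\ 1+e-(c-t)/2\}.
\end{equation}
This is only an upper bound, so lead $e$ implies any larger lead. A robot $r$ is \emph{idle} if $f_r=0$, and \emph{local} if $r\ne r_0$ and $\nm{f_r-p_r}\le0.9$. A pair of robots $A,B$ is \emph{wide} if no unit vector is within $1/20$ of both $f_A$ and $f_B$.

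\begin{definition}
A plan is \emph{guarded} if every robot has lead $\eta_2$, and the robots are divided into singles and pairs as follows.
\begin{enumerate}
\item Every single is idle or local, with at most one exception. The exception, called the \emph{odd robot}, ends at the home of some robot.
\item Every pair $A,B$ is assigned one of three levels.

\emph{Level 0:} both have lead $0$, $\nm{f_A+f_B}\le2-\gamma$, and $\nm{f_A-f_B}\le1/10$.

\emph{Level 1:} both have lead $\lambda$, and the pair is wide.

\emph{Level 2:} $A$ has lead $\eta_1$, $B$ is local, $0.35\le\nm{p_B}\le0.42$, and the pair is wide.

All paired robots are active by time $2$, except possibly $B$ at level 2.
\item Every member $r$ of a pair of level 0 or 1 with $\nm{f_r}>1/2$ has a \emph{witness}, which is a local single whose home is $f_r$. Different robots have different witnesses.
\end{enumerate}
\end{definition}

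Here is the algorithm. Before the first plan, the active robots stay at the origin. There is nothing to do while $L=0$.
\begin{enumerate}
\item Whenever the time equals $1.2L$ for the current optimum $L$, start a guarded plan of length $L$. Steps 2--4 refer to this value of $L$.
\item Follow the plan until its \emph{stopping time} $s$, the earlier of $cL$ and the next release.
\item If $s\ge(c-0.01)L$, then the active robots within $0.9L$ of the origin at time $s$ continue the plan until time $cL$, as do all robots they wake directly or indirectly. Call these robots \emph{inner}.
\item The inner robots at time $cL$, and all other active robots at time $s$, retreat straight toward the origin at unit speed. They keep retreating, or wait at the origin, until the next plan starts.
\end{enumerate}

The last plan has length $OPT(\sigma)$ and is not interrupted. So the algorithm is $c$-competitive, provided that a guarded plan always exists in step 1. We prove this by induction. Rescale so that the \emph{new} plan, which we must construct, has length $1$. If there is a previous plan, the \emph{old} plan, let it have length $\ell$, stopping time $s$, and final positions $f_r$. Then $1.2\ell\le s\le\min\{1,c\ell\}$. We put
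\[D=(1-s)+(c\ell-s).\]

Let $H_r$ be the time at which the retreat of $r$ would reach the origin. Inner robots exist only if $\ell\le1/2.4$. They begin to retreat before time $1.2$, and have $H_r\le(c+0.91)\ell<1.39$. If $r$ is not inner and had lead $e$, then~\eqref{lead} and $\ell\le(\theta-1)c\ell+3\eps$ give
\begin{align}
H_r&\le s+(1+e)\ell-(c\ell-s)/2\notag\\
&\le\theta s+e+3\eps-(3/2-\theta)(c\ell-s)\ \le\ \theta+e+3\eps-D/12.\label{home}
\end{align}
We are in the \emph{tight case} if there is an old plan and $D<1/300$, and in the \emph{easy case} otherwise. From now on, the active and frozen robots are those at time $1.2$, unless we specify another time.

\begin{Lemma}\label{cases}
In the easy case, every active robot can be at the origin by time $\theta-\lambda$. In the tight case, $0.41\le\ell\le0.42$, the paired robots and the odd robot of the old plan are active, and no schedule wakes any of the frozen robots before time $0.36$. In both cases, all active robots are within $1/4$ of the origin at time $1.2$.
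\end{Lemma}
\begin{proof}
The first and last claims follow from the bounds on $H_r$ with $e=\eta_2$. In the tight case $|c\ell-1|<1/300$, which gives the range for $\ell$. Also $c\ell-s<1/300<0.01\ell$, so step 3 applies. An old robot which was frozen at time $s$ was due to be woken through a chain starting at a robot which was then active and within $1/300$ of it. Since $0.36+1/300<0.9\ell$, every old robot with $\nm{p_r}\le0.36$ has been woken. So each frozen robot either has $\nm{p_r}>0.36$ or was released at time $s>0.99$ or later.

A paired robot was active by time $2\ell<s$, or has $\nm{p_r}\le0.42\ell<0.36$. The odd robot is $r_0$, or else was due to end more than $0.9\ell$ from home, so it was active at time $s$.
\end{proof}

Fix an optimal schedule for the new instance, and let $w_q$ be the time at which it wakes robot $q$, with $w_{r_0}=0$. Thus $\nm{p_q}\le w_q\le1$. If we are in the tight case and the old plan has an odd robot $O$, we choose the schedule so that $r_0$ passes through $f_O$. This is possible because $f_O$ is a home, and at any wake-up the two robots involved may exchange their future routes.

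We aim to wake each frozen robot $q$ by time $\theta+w_q$. If a robot $r$ sets out from the point $x_r$ at time $T_r$, its \emph{slack} for $q$ is
\[S_r(q)=\theta+w_q-T_r-\nm{x_r-p_q}.\]
In the tight case we take $T_r=1.2$, let $x_r$ be the position of $r$ at that time, and put $v_r=\hat x_r$ when $x_r\neq0$. The next lemma says that a robot lacks slack only in the situation described at the start of this section.

\begin{Lemma}\label{opposite}
For every $\zeta>0$ there is $\kappa>0$, depending only on $\zeta$ and the lower bound for $\Delta$, such that the following holds in the tight case. Suppose $\eps\le\kappa$, the active robot $r$ had lead $\kappa$ in the old plan, and $S_r(q)<\kappa$ for some robot $q$, active or frozen. Then
\[\nm{f_r-\ell v_r}\le\zeta\qquad\text{and}\qquad\nm{p_q+w_qv_r}\le\zeta.\]
\end{Lemma}
\begin{proof}
Take $\kappa\le0.01$. The hypothesis says that
\begin{equation}\label{far}
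\nm{x_r-p_q}>\theta-1.2+w_q-\kappa.
\end{equation}
Since $\nm{p_q}\le w_q$, we get $\nm{x_r}>\theta-1.2-\kappa\ge0.2$. So $H_r=1.2+\nm{x_r}>\theta-\kappa$, and $r$ is not inner. Now~\eqref{home} gives $H_r\le\theta+4\kappa$ and $D\le60\kappa$.

At time $s$ the robot was at $(H_r-s)v_r$. Both $s$ and $c\ell$ are within $60\kappa$ of $1$, and $\theta-1$ is within $3\kappa$ of $1/c$, so $H_r-s$ is within $127\kappa$ of $\ell$. The old plan had at most $60\kappa$ time left to run, so $\nm{f_r-\ell v_r}\le187\kappa$.

Next, $\nm{x_r}\le\theta-1.2+4\kappa$ turns~\eqref{far} into $\nm{x_r-p_q}>\nm{x_r}+w_q-5\kappa$. Hence $w_q-\nm{p_q}<5\kappa$. For small $\kappa$, Lemma~\ref{straight} with $a=x_r$ and $b=-p_q$ shows that $-p_q$ is within $\zeta/2$ of $\nm{p_q}v_r$. Both claims follow.
\end{proof}

Since every robot had lead $\eta_2$, Lemma~\ref{opposite} applies with $\zeta=0.001$ whenever $S_r(q)<\eta_2$.

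\section{Constructing a Guarded Plan}\label{build}

We first cut the optimal schedule into pieces. List its wake-ups in the order they happen, and keep only the wake-ups of frozen robots. A frozen robot $q$ has up to two \emph{children}: the first robot in this list woken by $q$, and the next one woken by the robot that woke $q$. The \emph{task} of an active robot $r$ is the binary tree rooted at the first robot in the list woken by $r$, and is empty if there is none. The tasks partition the frozen robots, which we also call \emph{nodes}. If $q'$ is a descendant of $q$, or if $q$ is active and $q'$ lies in its task, then
\begin{equation}\label{lip}
\nm{p_{q'}-p_q}\le w_{q'}-w_q.
\end{equation}
We will pass tasks and their subtrees between robots, and still call them tasks. The slack of a robot for a task is its slack for the root, or $+\infty$ for an empty task.

A robot with non-negative slack can do a task \emph{on time}. It wakes the root $q$ at time $\theta+w_q$, and then the two robots at $p_q$ do the subtrees of the children in the same way, which is possible by~\eqref{lip}. We can have the first robot follow any root-to-leaf path we like. All these moves are straight and at constant speed, and a robot that has no child to go to stays where it is.

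Next we say which robots are \emph{launched}, meaning that they set out with a task from a point $x_r$ at a time $T_r$. In the tight case, these are the active robots, at time $1.2$. If there is an odd robot, it first exchanges tasks with $r_0$. In the easy case, the active robots gather at the origin and begin their tasks $\lambda$ early, waking each node $q$ with $w_q<1/4$ at time $\theta-\lambda+w_q$. Each robot taking part in this, including those it wakes, is launched as soon as it has no such node to go to. Its task is the subtree it would have done next, so it has slack at least $\lambda$.

In both cases, the launched robots stay within $1/4$ of the origin until launch, they are launched by time $\theta+1/4<2$, and every remaining node has $w_q\ge1/4$. A launched robot which is finally left with nothing to wake goes to the origin, arriving before time $c$.

Our main tool lets one robot do two tasks for as long as they stay near a common ray. It resembles the way two heaps are joined after their common root is deleted. What matters is that the head start it needs does not grow with the size of the tasks.

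\begin{Lemma}\label{merge}
Let $v$ be a unit vector. Suppose that some nodes of two nonempty tasks are marked, including both roots, and that $\nm{p_q-w_qv}\le\eta/2$ for every marked node $q$. Let $B$ have slack at least $\eta$ for both tasks. Then there is a subtree $T$, either empty or with an unmarked root, such that $B$ and the robots it activates can wake all nodes of both tasks outside $T$. Each such node $q$ is woken at time $\theta+w_q$ or $\theta-\eta+w_q$. Moreover, $B$ starts with one of the two roots, and afterwards only moves from a node to a child.
\end{Lemma}
\begin{proof}
At each stage, $B$ is responsible for two subtrees with marked roots $a,b$, and can reach either root $\eta$ early. Say $w_a\le w_b$. Then $B$ wakes $a$ at time $\theta-\eta+w_a$. Since $\nm{p_a-p_b}\le w_b-w_a+\eta$, the robot $a$ can do the subtree of $b$ on time. If $a$ has two marked children, their subtrees form the next stage, by~\eqref{lip}. Otherwise one of the two subtrees below $a$ is empty or has an unmarked root. Call it $T$, and let $B$ do the other on time, or stop if the other is empty.
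\end{proof}

We call this an \emph{$\eta$-merge}, and call $B$ its \emph{leader}. After launch, the new plan will consist of tasks done on time, $\eta$-merges with $\eta\le\eta_2$, and trips to the origin. Write $f'_r$ for its final positions. Some of the conditions we need hold for any plan of this form.

\begin{Lemma}\label{basic}
In the new plan, the following hold.
\begin{enumerate}
\item[(i)] Every robot has lead $\eta_2$. The leader of an $\eta$-merge has lead $\eta$, and every other launched robot has lead $0$.
\item[(ii)] A robot $q$ which is not launched has $\nm{f'_q-p_q}\le1-w_q+\eta_2$, and so is local.
\item[(iii)] A launched robot $r$ whose first node after launch is $q$ ends at the home of the last robot it wakes, and $\nm{f'_r-p_q}\le1-w_q$.
\end{enumerate}
\end{Lemma}
\begin{proof}
The right side of~\eqref{lead} is concave and non-decreasing in $t$, so it is enough to check~\eqref{lead} at the ends of each straight move. It exceeds $1/4$ for all $t\ge1.2$, which covers everything up to launch and the trips to the origin. With $e=\eta$ and $t\ge\theta-\eta+w_q$, it is at least $(1+w_q)/2\ge\nm{p_q}$. This proves (i). For (ii), the robot wakes at time at least $\theta-\eta_2+w_q$, and $w_q\ge1/4$. Part (iii) follows from~\eqref{lip}.
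\end{proof}

In the tight case, some robots may have negative slack. We first check that this can only happen to robots which have guards.

\begin{Lemma}\label{singles}
In the tight case, every active robot which was single or local in the old plan has slack at least $\lambda$ for its task.
\end{Lemma}
\begin{proof}
Let $r$ be such a robot and $q$ the root of its task. If $S_r(q)<\lambda$, then Lemma~\ref{opposite} gives $\nm{f_r-p_q}\ge w_q+\ell-0.002$. So it suffices to show that $\nm{f_r-p_q}\le w_q+0.9\ell$.

This is clear if $r$ was idle. If $r$ was local, then it is neither $r_0$ nor the odd robot, so it has its own task and $\nm{p_r-p_q}\le w_q$ by~\eqref{lip}. Adding $\nm{f_r-p_r}\le0.9\ell$ gives the bound. If $r$ is the odd robot, then the optimal route of $r_0$ visits $f_r$ at some time in $[0,1]$, and visits $p_q$ at time $w_q\ge0.36$. Therefore $\nm{f_r-p_q}\le\max\{w_q,1-w_q\}\le w_q+0.28$, and $0.28<0.9\ell$.
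\end{proof}

Now we use the guards. Call a launched robot \emph{free} if it is not a leader, has not been put in a new pair, and has slack at least $\lambda$ for the task it holds. In the easy case, all launched robots are free from the start.

\begin{Lemma}\label{repair}
In the tight case, we can reassign tasks, perform merges, and form disjoint new pairs of level 2, so that every launched robot is free, belongs to one of these pairs, or is a leader which is local in the new plan. Every launched robot other than a leader has non-negative slack for its task.
\end{Lemma}
\begin{proof}
\textbf{Step 1: Making every task feasible.} Consider an old pair of level $i$. Let $h=0$ if $i=0$, and $h=\lambda$ otherwise. If both members have slack at least $h$ for their tasks, we leave them alone. Otherwise, let $A$ be a member with slack less than $h$, and let $B$ be the other. At level 2 this agrees with the names in the definition, by Lemma~\ref{singles}.

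Mark every robot $q$ with $S_A(q)<h$. The old lead of $A$ is $0$, $\lambda$, or $\eta_1$ for $i=0,1,2$ respectively. In each case this lead, $h$, and $\eps$ are all sufficiently small in terms of $\eta_i$. So by Lemma~\ref{opposite},
\begin{equation}\label{tube}
\nm{f_A-\ell v_A}\le\eta_i/2,\qquad\nm{p_q+w_qv_A}\le\eta_i/2\quad\text{for all marked }q.
\end{equation}

We claim that $S_B(q)\ge\eta_i$ for every marked node $q$. Suppose not. Then Lemma~\ref{opposite} applies to both $A$ and $B$. We can take $\zeta=\gamma/100$ if $i=0$, because both had lead $0$ and $\eta_0\ll\gamma$, and we take $\zeta=0.001$ otherwise. Since $w_q\ge0.36$, we get $\nm{v_A-v_B}\le6\zeta$, so $f_A/\ell$ and $f_B/\ell$ are both within $10\zeta$ of $v_A$. If $i=0$ this contradicts $\nm{f_A+f_B}\le(2-\gamma)\ell$, and otherwise it contradicts that the pair was wide.

If the task of $B$ is empty or has an unmarked root, then $A$ and $B$ exchange tasks. If not, $B$ leads an $\eta_i$-merge of the two tasks with $v=-v_A$, and $A$ receives the subtree $T$. Either way, each member which is not a leader now has slack at least $h$. We do this for every old pair.

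\medskip\noindent
\textbf{Step 2: Leaders from level 2 need no guard.} Let $B$ be a leader from an old pair $A,B$ of level 2. Since $B$ was local, it began with its own task, whose root $b$ is marked. By~\eqref{lip} we have $S_A(B)\le S_A(b)$, so $B$ itself is marked, and~\eqref{tube} holds for $q=B$. As $0.35\ell\le\nm{p_B}\le0.42\ell$, it follows that $0.14\le w_B\le0.18$. The first node $q$ of the merge is marked and has $w_q\ge0.36$, so $\nm{p_q-p_B}\le w_q-w_B+\eta_2$. Lemma~\ref{basic}(iii) now gives
\[\nm{f'_B-p_B}\le1-w_B+\eta_2\le0.9.\]
Thus $B$ is local in the new plan.

\medskip\noindent
\textbf{Step 3: Witnesses become guards.} Call a launched robot \emph{exposed} if it is a leader from an old pair of level 0 or 1, or if it is not a leader and has slack less than $\lambda$. By Step 1 and Lemma~\ref{singles}, robots of the second kind come from old pairs of level 0. For an exposed robot $E$, let $E^*$ be its old partner if their pair had level 1, and let $E^*=E$ if it had level 0. The map $E\mapsto E^*$ is injective.

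Let $q$ be the first node that $E$ wakes. There is a unit vector $v$ with
\[\nm{f_{E^*}-\ell v}\le0.043\qquad\text{and}\qquad\nm{p_q+w_qv}\le0.001.\]
If $E$ is not a leader, this is Lemma~\ref{opposite}. If $E$ is a leader, it follows from~\eqref{tube} with $v=v_A$, using at level 0 that $\nm{f_A-f_B}\le\ell/10\le0.042$.

In particular $\nm{f_{E^*}}\ge\ell-0.043>\ell/2$, so $E^*$ has an old witness $P$. Its home $p_P=f_{E^*}$ satisfies $0.35\le\nm{p_P}\le\ell\le0.42$. We pair $E$ with $P$. These pairs are disjoint, because the witnesses are distinct old singles. We claim that
\[\nm{f'_P-p_P}\le1-\nm{p_P}+\eta_2.\]
If $P$ is frozen, this is Lemma~\ref{basic}(ii). If $P$ is active, it still holds its own task, and we let it do that task on time. Then the claim follows from~\eqref{lip}, or from $\nm{p_P}\le1/2$ if the task is empty. So $P$ is local in the new plan. Finally, by Lemma~\ref{basic}(iii),
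\begin{align*}
\nm{f'_E+f'_P}&\le\nm{p_q+p_P}+(1-w_q)+(1-\nm{p_P}+\eta_2)\\
&\le|w_q-\ell|+2-w_q-\ell+0.09\\
&=2.09-2\min\{w_q,\ell\}\ <\ 1.9.
\end{align*}
Hence the pair is wide. By Lemma~\ref{basic}(i) the robot $E$ has lead $\eta_1$, so the pair has level 2. Every launched robot not covered by Steps 2 and 3 is free.
\end{proof}

It remains to find guards for the free robots. They can guard each other.

\begin{Lemma}\label{pairing}
Any two free robots $A,B$ with nonempty tasks can complete both tasks so as to form a new pair of level 0 or 1.
\end{Lemma}
\begin{proof}
\textbf{Case 1:} There are leaves $a$ and $b$ in the tasks of $A$ and $B$ with $\nm{p_a+p_b}\le2-\gamma$. Do both tasks on time, with $A$ ending at $p_a$ and $B$ at $p_b$. Both have lead $0$. If $\nm{p_a-p_b}\le1/10$, the pair has level 0. Otherwise it is wide, and has level 1.

\medskip\noindent
\textbf{Case 2:} All such leaves have $\nm{p_a+p_b}>2-\gamma$. Then every leaf has its home at distance more than $1-\gamma$ from the origin. Put $\zeta=\lambda/20$. Since $\gamma\ll\lambda$, Lemma~\ref{straight} gives $\nm{p_a-p_b}\le2\zeta$ for all such $a,b$. So there is a unit vector $v$ within $5\zeta$ of the home of every leaf of both tasks.

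Let $q$ be any node of these tasks, and $a$ a leaf of its subtree. By~\eqref{lip},
\[1-\gamma<\nm{p_a}\le\nm{p_q}+\nm{p_a-p_q}\le\nm{p_q}+1-w_q\le1.\]
Thus $\nm{p_q}>w_q-\gamma>1/10$, and Lemma~\ref{straight} for the vectors $p_q$ and $p_a-p_q$ gives $\nm{p_a-\hat p_q}\le2\zeta$. It follows that $\nm{p_q-w_qv}\le8\zeta\le\lambda/2$. So we may mark every node and let $B$ lead a $\lambda$-merge. The subtree $T$ is empty, and $A$ goes to the origin. Both robots have lead $\lambda$, and the pair is wide because $f'_A=0$. It has level 1.
\end{proof}

We can now prove the first part of our main result.

\begin{theorem}\label{upper}
In a uniformly convex normed space, the algorithm of Section~\ref{alg} is well defined and $(1+\sqrt2-\eps)$-competitive.
\end{theorem}
\begin{proof}
We must exhibit a new guarded plan. Launch the robots, and apply Lemma~\ref{repair} if we are in the tight case. Free robots with empty tasks become idle singles. Pair the other free robots arbitrarily and apply Lemma~\ref{pairing}. If one is left over, it is a single and does its task on time. It ends at a home, so it is allowed as the odd robot. Every other unpaired robot is a local single, by Lemma~\ref{basic}(ii) or Lemma~\ref{repair}. Every node $q$ is awake by time $\theta+w_q\le c$, and all robots have lead $\eta_2$. All paired robots are launched, and so active by time $2$, except possibly the guards $P$ at level 2.

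Only the witnesses are left. Let $r$ belong to a new pair of level 0 or 1, with $\nm{f'_r}>1/2$. We take the last robot that $r$ wakes. Its home is $f'_r$, and it was not launched, so it is local. It is single, because a paired robot which was not launched has its home within $0.42$ of the origin. Each robot is woken by only one other, so the witnesses are distinct.
\end{proof}

\begin{remark}
Each time a guard leads a merge, it may acquire a larger lead than the robot it covered for. Step 2 of Lemma~\ref{repair} is why three levels suffice. A guard at level 2 leads a merge only along a ray which passes near its own home, and being early in that direction does no harm. The price of the nested constants is that $\eps$ is extremely small, and we have not tried to optimize it.
\end{remark}

\section{Euclidean Lower Bound Construction}\label{euclid}

No algorithm can gain very much in a Euclidean space. To see this, we adapt the two-robot construction of~\cite{hammar} and~\cite[Section 4]{bw}. We draw both robots out in one direction, and then release a robot behind them.

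\begin{theorem}\label{plane}
No algorithm is $2.36$-competitive in a Euclidean or Hilbert space of dimension at least two.
\end{theorem}
\begin{proof}
Suppose $\Alg$ is $2.36$-competitive. Release one robot at the origin at time $0$, so that two are active. Choose a unit vector $e$ such that at time $1$ both have \emph{height} $\langle x,e\rangle\le0$, and a unit vector $e'$ orthogonal to $e$. At time $1$, release robots at the two unit vectors
\[u_\pm=0.98\,e\pm\sqrt{1-0.98^2}\,e'.\]
The optimum is $1$, so $\Alg$ wakes both during $[1.98,2.36]$. Since $\nm{u_+-u_-}>0.39$, no robot can visit both points in this interval. So each of the two original robots wakes one of them. Thus all four robots have height $0.98$ at some moment of the interval, and have height at least $0.79$ at its midpoint $t=2.17$.

Now extend the instance by a robot released at $-te$ at time $t$. The optimum is $t$, since one robot can visit $u_+$ and $u_-$ by time $1.4$ while the other goes to $-te$. The algorithm behaves as before until time $t$, so it finishes no earlier than $2t+0.79=5.13>2.36\,t$. This is a contradiction.
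\end{proof}

\section{Tight Lower Bound}\label{tight}

To reach $1+\sqrt2$ we need many well-separated points which are all directly behind the robots. We use the same threat as~\cite{bw}: of $N$ robots, $N-1$ must always be ready to leave in new directions. We replace the recursive graphs used there by trees of depth two. Our analysis uses only the distances between homes, so it holds in any surrounding space.

For an integer $m\ge12$, put $N=2^m$, $\beta=\frac3{8m}$, and $\tau_j=2+\frac{j-1}{2m}$. A \emph{broom} is an edge of length $1-\beta$ with $N$ edges of length $\beta$ attached to its far end. The tree $B_m$ has $N+1$ brooms attached to its root, together with $N-1$ single edges of length $\tau_j$ for each $j=0,\ldots,m$. We say that $M$ contains a \emph{$\xi$-copy} of $B_m$ if, after rescaling the metric of $M$, we can place the root at $p_0$ and the leaves in $M$ so that all distances between these points are correct up to an additive $\xi$. Rescaling does not change competitive ratios.

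\begin{Lemma}\label{brooms}
For every $R<1+\sqrt2$ there are $m$ and $\xi>0$ such that no algorithm is $R$-competitive on a space containing a $\xi$-copy of $B_m$.
\end{Lemma}
\begin{proof}
Choose $C$ with $\max\{R,2\}<C<1+\sqrt2$, so that $g=1-(C-2)C$ is positive. Take $m\ge12$ with $1/m<g$, and then $\xi\le\frac1{20(m+1)}$ with $R(1+\xi)\le C$. Suppose $\Alg$ is $R$-competitive.

Release $N-1$ robots at $p_0$ at time $0$, so that $N$ are active. No point is closer than $1-\xi$ to leaves of two different brooms. So at time $1$, the set $U$ of leaves of some broom is at distance at least $1-\xi$ from every robot. Release one robot at each point of $U$ at time $1$, and call this instance $\sigma$. Since $OPT(\sigma)\le1+\xi$, the algorithm finishes by time $C$. Let $k_j$ be the number of robots of $U$ that it has woken by time $\tau_j$. Then $k_0=0$. We claim that
\begin{equation}\label{double}
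k_{j+1}\le2k_j+1\qquad\text{whenever }\tau_j\le C.
\end{equation}

Write $\tau=\tau_j$, and extend $\sigma$ by releasing robots at time $\tau$ on the set $Y$ of ends of the $N-1$ edges of length $\tau$. A single robot can get all of $U$ woken by time $1+\xi+m(2\beta+\xi)\le1.8\le\tau$, by going there and then doubling $m$ times. The others can go to $Y$. So the optimum is at most $\tau+\xi$, and $\Alg$ finishes the extended instance by time $C\tau$.

The points of $Y$ are more than $(C-1)\tau$ apart, so they are woken by $N-1$ different robots of $\sigma$. At time $\tau$, each of these is within $(C-1)\tau$ of $Y$. Its distance from $U$ is therefore at least
\[1+\tau-\xi-(C-1)\tau\ \ge\ g-\xi\ >\ \tfrac1{2m}.\]
In particular, it is one of the $N+k_j$ active robots of $\sigma$. The positions at time $\tau$ are the same on both instances. So on $\sigma$, at most $k_j+1$ active robots are within $\frac1{2m}$ of $U$ at time $\tau$. The points of $U$ are more than $\frac1{2m}$ apart. Hence during $(\tau_j,\tau_{j+1}]$ each of these robots wakes at most one more, and the newly woken robots wake none. This proves~\eqref{double}.

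Let $J$ be the first index with $\tau_J>C$. Then $J\le2m(C-2)+2<m$, and~\eqref{double} gives $k_J\le2^J-1<N$. So $\Alg$ has not finished $\sigma$ by time $C$, a contradiction.
\end{proof}

\begin{Lemma}\label{copies}
The hyperbolic plane, and every Banach space which is not superreflexive, contain a $\xi$-copy of $B_m$ for all $m\ge12$ and $\xi>0$.
\end{Lemma}
\begin{proof}
In the hyperbolic plane, two points at distances $aS$ and $bS$ from $p_0$, seen from $p_0$ at an angle $\varphi$, are at a distance $d$ given by
\[\cosh d=\cosh((a-b)S)+2\sinh(aS)\sinh(bS)\sin^2(\varphi/2).\]
Give each broom and each single edge its own direction at $p_0$. Place the end of an edge of length $\tau_j$ at distance $\tau_jS$ in its direction. Place the $k$th leaf of a broom at distance $S$, at an angle $ke^{-(1-\beta)S}$ from the direction of the broom. As $S\to\infty$, the ratio $d/S$ tends to $2\beta$ for two leaves of one broom, and to $a+b$ for any other two leaves. These are the distances in $B_m$.

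In a Banach space which is not superreflexive, apply (F2) with error $\xi'=\xi/5$ to get one vector $z_h$ for each of the $n$ edges of $B_m$. Number the edges so that those of each broom are consecutive. By the Hahn--Banach theorem, for each $k$ there is a functional $\phi_k$ of norm one with $\phi_k(z_h)\ge1-\xi'$ for $h\le k$, and $\phi_k(z_h)\le-(1-\xi')$ for $h>k$. Send each leaf to the sum of the vectors on its path from the root, each multiplied by the length of its edge.

No distance increases under this map. Also, no distance among the root and leaves falls below $1-\xi'$ times its value in $B_m$. For the root and a leaf, use $\phi_n$. For two leaves of one broom, use a $\phi_k$ which separates their last edges. For any other two leaves, use a $\phi_k$ which separates their paths. All distances in $B_m$ are at most $5$, so the errors are at most $\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
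Part (a) is Theorem~\ref{upper}, where the constants depend on the space only through Lemma~\ref{straight}. Part (b) is Theorem~\ref{plane}. For part (c), Lemmas~\ref{brooms} and~\ref{copies} give $R(M)\ge1+\sqrt2$, and the algorithm of~\cite{bw} gives the reverse inequality.
\end{proof}

The tree $B_m$ embeds isometrically in $\ell_1^d$ when $d$ is large, so Lemma~\ref{brooms} also shows that $R(\ell_1^d)\to1+\sqrt2$ as $d\to\infty$, unlike $R(\ell_2^d)$. Our results do not determine the exact ratio of the Euclidean plane, and they do not cover finite-dimensional norms whose unit spheres contain segments. Is $R(X)<1+\sqrt2$ for every finite-dimensional normed space $X$?

\end{document}
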